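# Sharp Guarantees for Flow-Based Conformal Predictive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconformity flows turn conformal prediction sets into predictive distributions by carrying samples from a base measure to level sets of the score. The existing convergence guarantee (Harris, 2026) assumes that a trajectory exists and avoids critical points. The existing error bound depends on curvature and need not vanish even when the base measure is correct. We sharpen both. For coercive, locally Lipschitz, semialgebraic scores, the flow has an exponentially convergent trajectory from every point if and only if there is no local minimum above the target level and no local maximum below it. We then construct an exactly calibrated sampler with $W_2$ error at most $(1+\varepsilon)\sqrt{b^2+\kappa^2(b+\delta)^2}$. Here $b$ and $\delta$ are given bounds on the errors of the base measure and of the best calibrated distribution, and $\kappa$ is the ratio of the largest to the smallest slope of the score. The sampler uses $O(\varepsilon^{-2})$ passes of the flow in any dimension and needs no curvature assumption. The bound is optimal: improving it by a fixed factor requires a number of score evaluations exponential in the dimension.

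## 1 Introduction

Conformal prediction attaches to any predictive model a nested family of sets with finite-sample coverage (Vovk et al., 2005). Forecasting and simulation need a distribution compatible with these sets. Conformal predictive systems supply one for scalar outcomes (Vovk et al., 2017), and optimal transport extends them to vectors (Ndiaye, 2025). Harris (2026) introduced a construction suited to high dimensions: draw a base point and an independent confidence level, then move the point along the score gradient to the corresponding conformal boundary. The output law is a conformal predictive distribution (CPD). Nill et al. (2026) adapt this sampler to manifold constraints.

Two results support the construction. Proposition 3.1 of Harris (2026) gives exponential convergence for differentiable scores, provided the trajectory exists for all time, meets no critical point, and eventually has gradient bounded below. It does not say when these conditions hold. Proposition 3.5 of that paper bounds the distance to the true conditional law $P^\star$ by

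$$
W_2(P^\star,P^{\rm proj})+(\mathbb E_\alpha L_\alpha^2)^{1/2}\,W_2(P^\star,\mu)+C\{\mathbb E_\alpha[\bar\kappa(\alpha)^2R_4(\alpha)]\}^{1/2}. \tag{1}
$$

Here $\mu$ is the base measure, and $P^{\rm proj}$ is the law obtained by projecting $P^\star$ onto an independently drawn boundary. The constant $L_\alpha$ is a Lipschitz constant of that projection, $\bar\kappa$ measures curvature, and $R_4$ is a fourth moment of the distance to the boundary. Harris notes that (1) is not tight and leaves its refinement open. In fact $L_\alpha=\infty$ already for Gaussian errors and the $\ell_2$ score (Section 4).

We first characterize the scores for which the flow converges from every point, allowing nonsmooth scores and trajectories that cross critical points (Theorem 3.2). We then replace (1) by a bound with no curvature term and no $L_\alpha$ (Theorem 3.5), and prove a matching lower bound (Theorem 3.6). This requires changing how levels are assigned to base points, because independent assignment is inconsistent. When $P^\star$ is itself calibrated, matching by rank multiplies the error of the base measure by at most $1+\kappa$. Restarting the flow from shifted points lowers the factor to $\sqrt{1+\kappa^2}$, which is optimal.

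Several ingredients come from earlier work. The convergence proof uses the nonsmooth Kurdyka–Łojasiewicz inequality (Bolte et al., 2007) and the metric description of descent curves (Drusvyatskiy et al., 2015). Its passage through a critical point is close to a time reversal of a result of Josz and Ouyang (2025). Quantile matching is standard in recalibration (Kuleshov et al., 2018; Chung et al., 2024; Dheur and Ben Taieb, 2025), and Basu and Kim (2026) study transport projections under pushforward constraints. Our restarts run online gradient descent (Zinkevich, 2003) against an approximate oracle, in the spirit of Kakade et al. (2009). The factor $\sqrt2$ at $\kappa=1$ parallels the perception–distortion bound of Blau and Michaeli (2018), where the true law is known. The lower bound hides a direction, as in oracle bounds for radii of convex bodies (Brieden et al., 2001). To our knowledge, the restart scheme and the exact worst-case error are new.

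## 2 Background

Fix a test input $x$ and write $S(y)=S(x,y)$ for a continuous score on $\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. The true law $P^\star=P(\cdot\mid x)$ and the base measure $\mu$ have finite second moments. We condition on the calibration data except where an expectation over them is taken.

### 2.1 Conformal Prediction

Let $S_{(1)}\le\dots\le S_{(n)}$ be the calibration scores. Put $\tau_\alpha=S_{(\lceil(1-\alpha)(n+1)\rceil)}$ and $C_\alpha=\{S\le\tau_\alpha\}$. The usual value $S_{(n+1)}=\infty$ gives no boundary to sample, so for sampling we set $S_{(n+1)}=S_{(n)}+\zeta$ with a fixed $\zeta>0$. Write $\Sigma_\tau=\{S=\tau\}$.

A CPD with mixing measure $\pi$ on $(0,1)$ is a mixture $\int\nu_\alpha\,d\pi(\alpha)$ with $\nu_\alpha$ supported on $\Sigma_{\tau_\alpha}$. Let $\rho$ be the law of $\tau_\alpha$ for $\alpha\sim\pi$. Conditioning on the score shows that the CPDs with finite second moment form the convex set

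$$
\mathcal P_\rho=\Big\{Q:\ S_\#Q=\rho,\ \int|y|^2dQ<\infty\Big\}.
$$

Every $Q\in\mathcal P_\rho$ has $Q(C_\alpha)\ge\pi([\alpha,1))$. For uniform $\pi$ and distinct calibration scores, equality holds at $\alpha=1-k/(n+1)$, $1\le k\le n$. Below, $\rho$ may be any finitely supported law whose levels $\Sigma_\tau$ are nonempty.

### 2.2 Nonsmooth Scores and Flows

For locally Lipschitz $S$, let $\partial S$ be the Clarke subdifferential, $g(y)$ the shortest element of $\partial S(y)$, and $m(y)=|g(y)|$. The function $m$ is lower semicontinuous. The inclusion $z'\in-\partial S(z)$ has a solution from every point, which can be continued while it stays bounded (Clarke, 1983; Aubin and Cellina, 1984).

A locally Lipschitz score is *path differentiable* if, along every absolutely continuous curve $z$ and for almost every $t$,

$$
(S\circ z)'(t)=\langle\xi,z'(t)\rangle\quad\text{for all }\xi\in\partial S(z(t)). \tag{2}
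$$

This holds for $C^1$ functions, convex functions, and locally Lipschitz functions definable in an o-minimal structure (Davis et al., 2020). Definable scores include semialgebraic ones, such as the $\ell_1$, Huber and $k$NN scores, and also the Student-$t$ likelihood score.

We use the following facts about a locally Lipschitz definable $S$ (Bolte et al., 2007; Corollary 9, Theorem 11 and Corollary 12 of the arXiv version). The set $S(\{m=0\})$ of critical values is finite. For each $s_0$ and each bounded set $U$, there are $\epsilon>0$ and a continuous increasing $\psi$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$ with $\psi(0)=0$, such that

$$
m(y)\,\psi'(|S(y)-s_0|)\ge1\qquad\text{if }y\in U,\ 0<|S(y)-s_0|<\epsilon. \tag{3}
$$

For semialgebraic $S$ one can take $\psi(u)=Cu^\beta$ with $\beta\in(0,1]$.

## 3 Method

### 3.1 Reaching conformal boundaries

**Nonconformity flows.** Fix $\lambda>0$ and a level $\tau$. A *trajectory* from $y_0\notin\Sigma_\tau$ is a locally absolutely continuous curve $y:[0,\infty)\to\mathbb R^d$ with $y(0)=y_0$ such that, for almost every $t$, $m(y(t))>0$ and

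$$
y'(t)=-\lambda\,(S(y(t))-\tau)\,\frac{g(y(t))}{m(y(t))^2}. \tag{4}
$$

The trajectory from a point of $\Sigma_\tau$ is constant. For $C^1$ scores, (4) is the equation of Harris (2026).

**Definition 3.1 (Slope profile).** A locally integrable Borel function $w:\mathbb R\to[0,\infty)$ is a *slope profile* of $S$ if there is a finite set $\mathcal E$ such that $w$ is locally bounded on $\mathbb R\setminus\mathcal E$ and $m(y)\,w(S(y))\ge1$ whenever $S(y)\notin\mathcal E$. We write $h(s)=\int_0^sw$.

**Theorem 3.2 (Convergence).** *Let $S$ be path differentiable with slope profile $w$, and let $\tau\in\mathbb R$.*

1. *Every trajectory satisfies $S(y(t))-\tau=(S(y_0)-\tau)e^{-\lambda t}$ and converges to a point $y_\infty\in\Sigma_\tau$, with*
$$|y(t)-y_\infty|\le|h(S(y(t)))-h(\tau)|\qquad\text{for all }t\ge0.$$
*If $\tau\notin\mathcal E$, this is $O(e^{-\lambda t})$.*

2. *A trajectory exists from every $y_0\in\mathbb R^d$ if and only if $S$ has no local minimum with value above $\tau$ and no local maximum with value below $\tau$. In that case the endpoints can be chosen as a Borel map $\Pi_\tau:\mathbb R^d\to\Sigma_\tau$.*

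3. *Every coercive, locally Lipschitz, definable score satisfies the hypotheses. If such a score is semialgebraic, then at every level $\tau$, critical or not, $|y(t)-y_\infty|=O(e^{-\beta\lambda t})$ for some $\beta\in(0,1]$.*

The proof is in Appendix B.1. Part 1 uses the profile inequality only along the trajectory after time $t$, so a constant $w$ recovers the estimate in Proposition 3.1 of Harris (2026). Parts 2 and 3 replace the assumptions of that proposition by a necessary and sufficient condition on the score. Kinks and saddles do not obstruct the flow. Only local extrema on the wrong side of $\tau$ do.

### 3.2 Matched Conformal Predictive Distributions

The error analysis needs one property of the endpoint map: it should not move a point much farther than necessary.

**Definition 3.3 (Efficiency).** Let $\kappa\ge1$. Borel maps $\Pi_\tau:\mathbb R^d\to\Sigma_\tau$ are *$\kappa$-efficient*, with Borel cost $a$, if for all $y$ and all $\tau\in\operatorname{supp}\rho$,

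$$
|\Pi_\tau(y)-y|\le a(y,\tau)\le\kappa\operatorname{dist}(y,\Sigma_\tau). \tag{5}
$$

**Proposition 3.4 (Efficient maps).**

*(a) Suppose the condition of Theorem 3.2(2) holds at each threshold and $h\circ S$ is $\kappa$-Lipschitz. Then the flow endpoints are $\kappa$-efficient with $a(y,\tau)=|h(S(y))-h(\tau)|$. One can take $\kappa=L/c$ in either of these cases:*

- *$S$ is $L$-Lipschitz, and $m\ge c$ outside finitely many levels.*
- *$S(y)=\varphi(F(y-\hat y))$, where $F$ is a norm with $c|\cdot|\le F\le L|\cdot|$, and $\varphi\in C^1[0,\infty)$ is unbounded with $\varphi'>0$ on $(0,\infty)$.*

*(b) Let $\mathcal N_\kappa$ be the set of norms with $|\cdot|\le S\le\kappa|\cdot|$. For $S\in\mathcal N_\kappa$, radial rescaling is $\kappa$-efficient with $a(y,\tau)=|S(y)-\tau|$ and uses one score evaluation.*

*(c) Every coercive convex score has $\max\{2,\sqrt d\}$-efficient maps at thresholds above its minimum, given by the inward flow and $2d$ outward line searches.*

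*(d) For every continuous score, nearest-point selections are $1$-efficient.*

The proof is in Appendix B.2. Given a square-integrable random point $V$, call a random threshold $\hat\tau\sim\rho$ *matched* to $V$ if their joint law minimizes $\mathbb E\,a(V,\hat\tau)^2$ over all couplings. A minimizer always exists (Appendix B.3). In cases (a) and (b), it suffices to pair $S(V)$ with the threshold of the same rank, since monotone coupling is optimal for quadratic cost on the line.

> **Algorithm 1 (Matched CPD sampling)**
>
> **Input:** $\mu$, $\rho$, $\kappa$-efficient maps, a number of passes $T$, and $r\ge0$ (default $0$).
>
> 1. Set $B=(1+r)\kappa^2$ and $\theta=T^{-1/2}$. Draw $Y_0\sim\mu$ and set $V_1=Y_0$.
> 2. For $j=1,\dots,T$, draw $\hat\tau_j$ matched to $V_j$ and set
> $$Z_j=\Pi_{\hat\tau_j}(V_j),\qquad V_{j+1}=(1-\theta)V_j+\theta\Big(Y_0-\frac{Z_j-Y_0}{B}\Big).$$
>
> **Return:** $Z_J$, with $J$ independent and uniform on $\{1,\dots,T\}$.

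Let $Q_T$ be the output law. Each restart moves the starting point to the side of $Y_0$ opposite the last endpoint. Appendix A derives this rule.

Suppose $\mu$ is uniform on $M$ points, repetitions allowed, and the masses of $\rho$ are multiples of $1/M$. In cases (a) and (b), a pass over the whole ensemble then costs one sort and $M$ evaluations of $\Pi$.

### 3.3 Optimal forecast skill

Define the base error and the score distortion by

$$
b=W_2(P^\star,\mu),\qquad \delta=\inf_{Q\in\mathcal P_\rho}W_2(P^\star,Q).
$$

No CPD has error below $\delta$.

**Theorem 3.5 (Sharp $W_2$ bound).** *Assume (5). Then $Q_T\in\mathcal P_\rho$ for every $T$, and the following bounds hold for every $P^\star$.*

1. *With one pass, for which (5) is needed only at $\mu$-almost every $y$,*
$$W_2(P^\star,Q_1)\le b+\kappa(b+\delta).$$

2. *With $T\ge36$ passes,*
$$
W_2^2(P^\star,Q_T)\le\Big(1+\frac9{\sqrt T}\Big)\Big\{b^2+\kappa^2(b+\delta)^2+\frac{\kappa^2(\delta-rb)^2}{1+r}\Big\}. \tag{6}
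$$

*In particular, $r=0$ requires no knowledge of $b$ or $\delta$ and gives*

$$
W_2(P^\star,Q_T)\le(1+9/\sqrt T)^{1/2}\big(\sqrt{1+\kappa^2}\;b+\sqrt2\,\kappa\delta\big). \tag{7}
$$

*If $b\le b_0$ and $\delta\le\delta_0$ with $b_0>0$, then $r=\delta_0/b_0$ gives*

$$
W_2^2(P^\star,Q_T)\le(1+9/\sqrt T)\,\{b_0^2+\kappa^2(b_0+\delta_0)^2\}. \tag{8}
$$

The proof is in Appendix B.3. We compare these bounds with the three terms of (1), taking $\pi$ uniform.

The first term of (1) is at least $\delta$, because $P^{\rm proj}\in\mathcal P_\rho$. It can stay bounded away from zero while $\delta\to0$ (Section 4). Our bounds multiply $\delta$ by $\kappa$, a factor that Theorem 3.6 shows to be necessary.

In the second term, $\sqrt{1+\kappa^2}$ replaces the Lipschitz constant of the projection. Projections may be discontinuous or non-unique. When they can be computed, Proposition 3.4(d) gives the factor $\sqrt2$ for every continuous score.

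The third term disappears. Among the hypotheses of (1) is $c\le|\nabla S|\le C_S$ on flow paths and projection segments. This gives (5) almost everywhere, with $a=|S-\tau|/c$ and $\kappa=C_S/c$. Part 1 therefore holds under a strict subset of those hypotheses.

For the lower bound, an *$N$-query sampler* is a randomized algorithm that is given $\mu$, $\rho$ and $\kappa$, and evaluates $(S,g)$ at no more than $N$ adaptively chosen points, preprocessing included. For every $S\in\mathcal N_\kappa$, it must return a point whose law $Q$ satisfies $S_\#Q=\rho$. We let $N=\infty$ stand for full knowledge of $S$.

**Theorem 3.6 (Optimality).** *Let $\kappa\ge1$ and $b_0,\delta_0\ge0$. There are $\mu$ and $\rho$ such that, for every $N$-query sampler, some $S\in\mathcal N_\kappa$ and some $P^\star$ with $b=b_0$ and $\delta=\delta_0$ satisfy*

$$
W_2^2(P^\star,Q)\ge b_0^2+\max\{1,\kappa^2(1-p)\}\,(b_0+\delta_0)^2,\qquad p=2(N+1)e^{-d/(2\kappa^2)}.
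$$

The proof is in Appendix B.4. With radial rescaling on an $M$-point ensemble, Algorithm 1 is an $MT$-query sampler in every dimension. Hence, for fixed $\kappa$, the error $\sqrt{b_0^2+\kappa^2(b_0+\delta_0)^2}$ can be approached with a dimension-free number of queries. Beating it by a fixed factor takes at least $e^{\Omega(d)}$ queries. With unlimited computation the optimal error is $\sqrt{b_0^2+(b_0+\delta_0)^2}$, by (8), Proposition 3.4(d) and the case $N=\infty$.

The distortion $\delta$ is controlled by a one-dimensional quantity, so the sampling error due to calibration does not grow with $d$.

**Corollary 3.7 (Calibration rate).** *Let $\pi$ be uniform, and let the calibration scores be i.i.d. from a law $\sigma$ whose quantile function is $K$-Lipschitz. Suppose (5) holds almost surely with $a=|S-\tau|/c$. Then*

$$
\mathbb E\,W_2(P^\star,Q_1)\le(1+\kappa)\,\mathbb E\,b+\frac\kappa c\Big\{W_2(S_\#P^\star,\sigma)+\frac{K+\zeta}{\sqrt n}\Big\}.
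$$

The proof is in Appendix B.5. The term $W_2(S_\#P^\star,\sigma)$ vanishes when the law of the score does not depend on $x$.

## 4 Worked Examples

### 4.1 Conformal Level Sets

**Crossing critical points.** The score $S(y)=1+(|y|-1)^3$ has zero gradient on the unit sphere. If $0<\tau<1$, every trajectory from outside the unit ball must cross this sphere, so the earlier convergence result does not apply. Theorem 3.2 does. At the critical level $\tau=1$, we have $|y(t)|-1=(|y_0|-1)e^{-\lambda t/3}$, so the exponent $\beta$ is needed.

**Nonsmooth scores.** The $\ell_1$ score has a convergent trajectory from every point to every $\tau>0$. The $1$NN score with residuals $\pm1$ is $(|y|-1)^2$, which has a local maximum of value $1$ at the origin. For $\tau>1$, no trajectory starts in $(-1,1)$. Thus only the second score has an obstruction in continuous time.

### 4.2 Conformal Predictive Distributions

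**Gaussian errors.** For $S(y)=|y-\hat y|$, projection onto $\Sigma_\tau$ with $\tau>0$ is not Lipschitz near $\hat y$, even after removing a null set. So $L_\alpha=\infty$ whenever $P^\star$ has a positive density there. Since $\kappa=1$, (7) gives the bound $(1+9/\sqrt T)^{1/2}\sqrt2\,(b+\delta)$.

**Independent levels are inconsistent.** Let $S(y)=|y|$ on $\mathbb R$. Let $P^\star$, $\mu$ and the calibration law all be uniform on $[-3,-2]\cup[1,2]$. The flow preserves signs, so independent assignment gives a law with mean $0$. Since $P^\star$ has mean $-1/2$, the error is at least $1/2$ for every $n$. The same holds for the first term of (1). Corollary 3.7 gives $\mathbb E\,W_2(P^\star,Q_1)\le(2+\zeta)/\sqrt n$.

**One pass is suboptimal.** Let $S(y)=\max\{y,-\kappa y\}$. Let $\mu$, $P^\star$ and $\rho$ be point masses at a small $\epsilon>0$, at $-1$ and at $\kappa$, respectively. Then $b=1+\epsilon$ and $\delta=0$. One pass of the flow ends at $\kappa$, with error $1+\kappa$. The factor in Theorem 3.5(1) therefore cannot be lowered.

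## 5 Discussion

We characterized when nonconformity flows reach a conformal boundary from every starting point, and determined the worst-case $W_2$ cost of exact calibration. That cost depends on the score only through $\kappa$, and one calibrated sampler approaches it in every dimension.

The results have limits. Theorem 3.2 concerns continuous time, does not assert uniqueness, and obtains the passage through critical points by compactness. The restart scheme needs an upper bound on $\kappa$, and it needs (5) away from the support of $\mu$. The lower bound applies to samplers that learn about $P^\star$ only through $\mu$, $\rho$ and the score. We have not tested the sampler numerically.

## References

- Aubin, J.-P. and Cellina, A. (1984). *Differential Inclusions*. Springer.
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Basu, S. and Kim, J. (2026). Solving the marginal-constrained stochastic inverse problem via optimal transport. arXiv:2612.23826.
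- Blau, Y. and Michaeli, T. (2018). The perception-distortion tradeoff. *CVPR*.
- Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* arXiv:math/0601530.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*.
- Chung, Y., Char, I. and Schneider, J. (2024). Sampling-based multi-dimensional recalibration. *ICML*.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- Dheur, V. and Ben Taieb, S. (2025). Multivariate latent recalibration for conditional normalizing flows. arXiv:2505.16636.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2015). Curves of descent. *SIAM J. Control Optim.*
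- Harris, T. A. (2026). Flow-based conformal predictive distributions. arXiv:2602.07633.
- Josz, C. and Ouyang, W. (2025). Reachability of gradient descent. arXiv:2509.12165.
- Kakade, S., Kalai, A. T. and Ligett, K. (2009). Playing games with approximation algorithms. *SIAM J. Comput.*
- Kuleshov, V., Fenner, N. and Ermon, S. (2018). Accurate uncertainties for deep learning using calibrated regression. *ICML*.
- Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.
- Nill, C., Harris, T. and Adams, J. (2026). Manifold constrained conformal prediction for spatial events. arXiv:2607.10008.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V., Shen, J., Manokhin, V. and Xie, M. (2017). Nonparametric predictive distributions based on conformal prediction. *COPA*.
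- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. The restart rule

Let $v,z,y$ lie in a real Hilbert space, let $B>0$, and put $e=z+Bv$. Then

$$
\|z-y\|^2=\|z-v\|^2-B\|y-v\|^2+(1+B)(\|y\|^2-\|v\|^2)+2\langle e,v-y\rangle. \tag{9}
$$

**Derivation.** Expand $\|z-y\|^2=\|z-v\|^2+\|y-v\|^2-2\langle z-v,y-v\rangle$. Substitute $z-v=e-(1+B)v$ in the inner product. Then use $2\langle v,y-v\rangle=\|y\|^2-\|v\|^2-\|y-v\|^2$.

In our application, $v$, $z$ and $y$ are the starting point, the endpoint and the true outcome, each measured from $Y_0$. Efficiency controls $\|z-v\|^2-B\|y-v\|^2$. The restart rule is the gradient step $v\mapsto v-(\theta/B)e$, which controls the average of the last term of (9) for every $y$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

**Step 1 (convergence).** Let $S(y_0)\ne\tau$ and put $\varepsilon(t)=S(y(t))-\tau$. By (2) and (4), $\varepsilon'=-\lambda\varepsilon$ almost everywhere, so $\varepsilon(t)=\varepsilon(0)e^{-\lambda t}$. Thus $S\circ y$ is strictly monotone and meets $\mathcal E$ finitely often. Almost everywhere,

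$$
|y'|=|\varepsilon'|/m(y)\le|\varepsilon'|\,w(S(y)).
$$

The length of the trajectory after time $t$ is therefore at most $|h(S(y(t)))-h(\tau)|$. So the trajectory converges, and its limit lies in $\Sigma_\tau$ by continuity. If $\tau\notin\mathcal E$, then $h$ is Lipschitz near $\tau$. This proves part 1.

It also proves necessity in part 2. The score moves strictly toward $\tau$ along a continuous curve, which is impossible from a local minimum above $\tau$ or a local maximum below it.

**Step 2 (lines).** A *line* on a compact interval $I$ is a continuous $\gamma:I\to\mathbb R^d$ with

$$
S(\gamma(s))=s,\qquad|\gamma(s')-\gamma(s)|\le\int_s^{s'}\frac{du}{m(\gamma(u))}\quad(s\le s'). \tag{10}
$$

The integrand is at most $w$ outside $\mathcal E$, so

$$
|\gamma(s')-\gamma(s)|\le|h(s')-h(s)|. \tag{11}
$$

Concatenations of lines are lines. Say that $y$ is *joined* to level $s_0$ if there is a line on the interval with endpoints $s_0$ and $S(y)$ such that $\gamma(S(y))=y$.

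By (11), a line is absolutely continuous. By (10), $|\gamma'|\le1/m(\gamma)$ almost everywhere. Then (2) gives

$$
1=\langle g(\gamma),\gamma'\rangle\le m(\gamma)|\gamma'|\le1.
$$

Equality in Cauchy–Schwarz forces $\gamma'=g(\gamma)/m(\gamma)^2$ almost everywhere. If $\gamma$ joins $y_0$ to $\tau$, then $\gamma(\tau+(S(y_0)-\tau)e^{-\lambda t})$ is a trajectory with endpoint $\gamma(\tau)$. It remains to join every point to $\tau$.

**Step 3 (limits of lines).** Suppose $y_k\to y$ and $\gamma_k$ joins $y_k$ to $s_0$. Extend each $\gamma_k$ to $\mathbb R$ by its endpoint values. The extensions satisfy (11) and are uniformly bounded. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $\gamma$, and $\gamma(S(y))=y$.

Any $s<s'$ strictly between $s_0$ and $S(y)$ lie in the original domain of $\gamma_k$ for large $k$. The function $1/m$ is upper semicontinuous, and $1/m(\gamma_k)\le w$ almost everywhere on $[s,s']$. The reverse Fatou lemma therefore passes (10) to the limit, and continuity extends it to the endpoints. Hence $\gamma$ joins $y$ to $s_0$, and $\gamma_k(s_0)\to\gamma(s_0)$ along the subsequence.

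**Step 4 (regular levels).** Let $S(y)=s_1>s_0$ with $[s_0,s_1]\cap\mathcal E=\emptyset$. Put $A=\sup_{[s_0,s_1]}w\in(0,\infty)$. Take a maximal solution of $z'\in-\partial S(z)$ from $y$. By (2), $(S\circ z)'=-|z'|^2$ almost everywhere. While $S(z)\ge s_0$, we have $|z'|\ge m(z)\ge1/A$, and so

$$
(S\circ z)'\le-A^{-2},\qquad|z'|\le-\frac{(S\circ z)'}{m(z)}\le-A\,(S\circ z)'.
$$

The solution thus stays bounded until it reaches level $s_0$, which it does in finite time. Reparametrize it by the score. The bound $|z'|\le-(S\circ z)'/m(z)$ becomes (10), so $y$ is joined to $s_0$.

**Step 5 (exceptional levels).** Assume the condition in part 2. Let $S(y)=s_1>s_0\ge\tau$ with $(s_0,s_1)\cap\mathcal E=\emptyset$. Since $y$ is not a local minimum, there are $y_k\to y$ with $s_0<S(y_k)<s_1$.

Apply Step 4 repeatedly from $y_k$, along levels decreasing to $s_0$. This gives a curve on $(s_0,S(y_k)]$ satisfying (10). By (11), it extends to a line on $[s_0,S(y_k)]$. Step 3 then joins $y$ to $s_0$.

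Since $\mathcal E$ is finite, finitely many concatenations join any point above $\tau$ to $\tau$. For points below $\tau$, apply the same argument to $-S$, which is path differentiable with profile $s\mapsto w(-s)$.

By Step 3, the set of pairs $(y,\gamma(\tau))$ with $\gamma$ joining $y$ to $\tau$ is closed. Its sections are nonempty, so the Kuratowski–Ryll-Nardzewski theorem gives a Borel selection $\Pi_\tau$. This proves part 2.

**Step 6 (definable scores).** Path differentiability was recalled in Section 2.2. Let $\mathcal E$ be the finite set of critical values. Put $w(s)=\max_{\Sigma_s}1/m$ for $s\notin\mathcal E$, with $w=0$ on $\mathcal E$ and at empty levels.

Sublevel sets are compact and $m$ is lower semicontinuous, so $w$ is finite and upper semicontinuous on $\mathbb R\setminus\mathcal E$. It is therefore Borel and locally bounded there. Near $s_0\in\mathcal E$, inequality (3) with $U=\{S\le s_0+1\}$ gives $w(s)\le\psi'(|s-s_0|)$, which is integrable. So $w$ is a slope profile.

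In the semialgebraic case, $|h(s)-h(s_0)|\le C|s-s_0|^\beta$ near $s_0$, and part 1 gives the rate. ∎

### B.2 Proof of Proposition 3.4

**(a)** The first inequality in (5) is Theorem 3.2(1) at $t=0$. For every $y'\in\Sigma_\tau$, we have $a(y,\tau)=|h(S(y))-h(S(y'))|\le\kappa|y-y'|$, which gives the second.

In the first special case take $w=1/c$. In the second, $\partial S=\varphi'(F)\,\partial F$, so $S$ is path differentiable, and its only local extremum is the global minimum $\hat y$. Every $\xi\in\partial F(y)$ satisfies $\langle\xi,y\rangle=F(y)$, so $|\xi|\ge c$ for $y\ne0$. Take $w=(\varphi^{-1})'/c$ on $(\varphi(0),\infty)$ and $w=0$ elsewhere. Then $h\circ S$ equals $F(\cdot-\hat y)/c$ up to a constant, and is $L/c$-Lipschitz.

**(b)** For $y\ne0$, put $\Pi_\tau(y)=\tau y/S(y)$. Then $|\Pi_\tau(y)-y|=|\tau-S(y)|\,|y|/S(y)\le|\tau-S(y)|$. For $y=0$, rescale a fixed nonzero vector, which gives $|\Pi_\tau(0)|\le\tau$. The second inequality in (5) holds because $S$ is $\kappa$-Lipschitz.

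**(c)** Take $a(y,\tau)=|\Pi_\tau(y)-y|$, and let $\bar y$ be a point of $\Sigma_\tau$ nearest to $y$. Points of $\Sigma_\tau$ are left fixed.

Suppose $S(y)=s>\tau$. Convexity gives $s-\min S\le m(y)\operatorname{diam}\{S\le s\}$. So the convex function $\max\{S,\tau\}$ has a locally bounded slope profile with $\mathcal E=\{\tau\}$, and Theorem 3.2 supplies Borel endpoints. Along a trajectory, $\langle g(y(t)),y(t)-\bar y\rangle\ge S(y(t))-\tau>0$, so $|y(t)-\bar y|$ is nonincreasing. Hence $|\Pi_\tau(y)-y|\le2|y-\bar y|$.

Suppose $S(y)<\tau$. Let $\Pi_\tau(y)$ be the nearest point at which one of the $2d$ coordinate rays from $y$ leaves $\{S\le\tau\}$, with ties broken in a fixed order. This convex set contains the ball of radius $|\bar y-y|$ about $y$. Its supporting hyperplane at $\bar y$ therefore has unit normal $\nu=(\bar y-y)/|\bar y-y|$. Some signed coordinate vector has inner product at least $d^{-1/2}$ with $\nu$, and that ray exits within distance $\sqrt d\,|\bar y-y|$.

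**(d)** The nearest-point multifunction of the closed set $\Sigma_\tau$ has closed graph, hence a Borel selection. Take $a(y,\tau)=\operatorname{dist}(y,\Sigma_\tau)$. ∎

### B.3 Proof of Theorem 3.5

**Step 1 (one matched pass).** Let $V$ be square integrable with law $\nu$. A coupling of $\nu$ and $\rho$ is a finite family of nonnegative functions $p_\tau\in L^\infty(\nu)$ with $\sum_\tau p_\tau=1$ and $\int p_\tau\,d\nu=\rho\{\tau\}$. These families form a weak-$*$ compact set. By (5), $a(\cdot,\tau)^2\in L^1(\nu)$, so the matching cost is weak-$*$ continuous and has a minimizer.

Let $\hat\tau$ be matched to $V$ and put $Z=\Pi_{\hat\tau}(V)$. For $Q\in\mathcal P_\rho$, take an optimal coupling $(V',Y')$ of $\nu$ and $Q$. Then $(V',S(Y'))$ couples $\nu$ with $\rho$, and $Y'\in\Sigma_{S(Y')}$. By (5),

$$
\|Z-V\|\le\|a(V,\hat\tau)\|\le\|a(V',S(Y'))\|\le\kappa\,W_2(\nu,Q).
$$

Apply the triangle inequality and take the infimum over $Q$:

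$$
\|Z-V\|\le\kappa\{W_2(\nu,P^\star)+\delta\}. \tag{12}
$$

Thus $Z$ is square integrable, and $S(Z)=\hat\tau\sim\rho$. By induction, each $Z_j$ has its law in $\mathcal P_\rho$, and so their mixture $Q_T$ lies in $\mathcal P_\rho$. With $V=Y_0$, (12) gives $W_2(\mu,Q_1)\le\kappa(b+\delta)$, which proves part 1.

**Step 2 (a bound for each pass).** By the gluing lemma, enlarge the probability space to carry $Y\sim P^\star$ with $\|Y-Y_0\|=b$. In the Hilbert space of square-integrable random vectors, put

$$
y=Y-Y_0,\quad v_j=V_j-Y_0,\quad z_j=Z_j-Y_0,\quad e_j=z_j+Bv_j.
$$

Then $v_1=0$ and $v_{j+1}=v_j-(\theta/B)e_j$. Write $\ell_j=\|y-v_j\|$. We have $|\ell_j-b|\le\|v_j\|$, and (12) gives $\|z_j-v_j\|\le\kappa(\ell_j+\delta)$.

The function $\chi(\ell)=\kappa^2(\ell+\delta)^2-B\ell^2$ is concave, with $\chi'(b)=2\kappa^2(\delta-rb)$. Therefore

$$
\|z_j-v_j\|^2-B\ell_j^2\le\chi(b)+2\kappa^2|\delta-rb|\,\|v_j\|\le\chi(b)+B\|v_j\|^2+\frac{\kappa^2(\delta-rb)^2}{1+r}.
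$$

Let $R^2$ denote the expression in braces in (6). Since $\chi(b)+(1+B)b^2=b^2+\kappa^2(b+\delta)^2$, identity (9) yields

$$
\|z_j-y\|^2\le R^2+2\langle e_j,v_j-y\rangle. \tag{13}
$$

**Step 3 (averaging).** Put $D=\frac1T\sum_j\|z_j-y\|^2$ and $G=\frac1T\sum_j\|e_j\|^2$. The pair $(Y,Z_J)$ couples $P^\star$ with $Q_T$, so $W_2^2(P^\star,Q_T)\le D$.

For any fixed element $u$ of the Hilbert space,

$$
\|v_{j+1}-u\|^2=\|v_j-u\|^2-\frac{2\theta}B\langle e_j,v_j-u\rangle+\frac{\theta^2}{B^2}\|e_j\|^2.
$$

Sum over $j$ and use $T=\theta^{-2}$:

$$
\frac2T\sum_j\langle e_j,v_j-u\rangle\le\theta B\|u\|^2+\frac\theta BG. \tag{14}
$$

Since $\|z_j\|^2\ge\|e_j\|^2-2B\langle e_j,v_j\rangle$, the case $u=0$ gives

$$
(1-\theta)G\le\frac1T\sum_j\|z_j\|^2\le2D+2b^2.
$$

Now average (13), apply (14) with $u=y$, and use $B\ge1$:

$$
D\le R^2+\theta Bb^2+\frac{2\theta}{1-\theta}(D+b^2). \tag{15}
$$

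**Step 4 (constants).** Since $\kappa\ge1$, we have $2b^2\le R^2$. Also

$$
(b+\delta)^2+\frac{(\delta-rb)^2}{1+r}=\frac{(1+r+r^2)b^2+2b\delta+(2+r)\delta^2}{1+r}\ge\tfrac34(1+r)b^2,
$$

because $4(1+r+r^2)-3(1+r)^2=(1-r)^2$. Hence $Bb^2\le\frac43R^2$. Multiplying (15) by $1-\theta$ gives

$$
(1-3\theta)D\le\{(1-\theta)(1+\tfrac43\theta)+\theta\}R^2\le(1+\tfrac43\theta)R^2.
$$

For $\theta\le1/6$, we have $(1+9\theta)(1-3\theta)\ge1+\frac32\theta$. So $D\le(1+9\theta)R^2$, which is (6).

**Step 5 (choices of $r$).** For $r=0$,

$$
R^2=(1+\kappa^2)b^2+2\kappa^2b\delta+2\kappa^2\delta^2\le\big(\sqrt{1+\kappa^2}\,b+\sqrt2\,\kappa\delta\big)^2,
$$

which gives (7).

For $r=\delta_0/b_0$, the function $R^2$ is convex in $(b,\delta)$. Its maximum on $[0,b_0]\times[0,\delta_0]$ is therefore attained at a corner. The values of $R^2/b_0^2$ at $(0,0)$, $(b_0,0)$, $(0,\delta_0)$ and $(b_0,\delta_0)$ are

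$$
0,\qquad1+\kappa^2\Big(1+\frac{r^2}{1+r}\Big),\qquad\kappa^2\Big(r^2+\frac{r^2}{1+r}\Big),\qquad1+\kappa^2(1+r)^2.
$$

The last is the largest, which gives (8). ∎

### B.4 Proof of Theorem 3.6

**Step 1 (instances).** Let $\mu$ be the point mass at $0$, and let $\rho$ be the point mass at $\tau=\kappa(b_0+\delta_0)$. For a unit vector $u$, define

$$
S_u(y)=\max\{|y|,\kappa|\langle u,y\rangle|\}.
$$

Then $S_u\in\mathcal N_\kappa$. Let $P^\star$ be the point mass at $b_0u$ or at $-b_0u$, so that $b=b_0$. The points $\pm(b_0+\delta_0)u$ have score $\tau$, so $\delta\le\delta_0$. Since $S_u$ is $\kappa$-Lipschitz, $\delta\ge(\tau-\kappa b_0)/\kappa=\delta_0$.

Let $Z_u$ be the output of the sampler on $S_u$. Choose the sign in $P^\star$ so that its atom has nonpositive inner product with $\mathbb EZ_u$. Then

$$
W_2^2(P^\star,Q)\ge b_0^2+\mathbb E|Z_u|^2. \tag{16}
$$

Since $S_u(Z_u)=\tau$, we have $|Z_u|\ge\tau/\kappa=b_0+\delta_0$. This gives the first entry of the maximum, including when $N=\infty$.

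**Step 2 (hiding the direction).** Let $N<\infty$. Run the sampler on the Euclidean norm, which also belongs to $\mathcal N_\kappa$. Call its queries $q_1,\dots,q_N$, padded with zeros if needed, and its output $q_{N+1}$. Then $|q_{N+1}|=\tau$ almost surely.

Draw $u$ uniformly from the sphere, independently of the sampler's random seed. For a unit vector $q$ and $0\le t\le1$, the spherical cap bound is $\mathbb P(\langle u,q\rangle\ge t)\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). So with probability at least $1-p$, every nonzero $q_i$, $i\le N+1$, satisfies $\kappa|\langle u,q_i\rangle|<|q_i|$.

On this event, $S_u$ equals the Euclidean norm near every nonzero query. At the origin, both scores return $(S,g)=(0,0)$. By induction on the queries, the run on $S_u$ with the same seed is identical, and $|Z_u|=\tau$.

Averaging over $u$, some fixed $u$ has $\mathbb E|Z_u|^2\ge(1-p)\tau^2$. Substituting in (16) completes the proof. ∎

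The bounds on $\mathbb E|Z_u|^2$ use only that $\mu$ and $\rho$ do not depend on $u$ and that all thresholds are at least $\tau$. The instance can therefore be given distinct thresholds and a base density, with an arbitrarily small change in $b$ and $\delta$.

### B.5 Proof of Corollary 3.7

Let $Y\sim P^\star$, and couple $\hat\tau\sim\rho$ optimally with $S(Y)$. The law of $\Pi_{\hat\tau}(Y)$ belongs to $\mathcal P_\rho$. By (5),

$$
c\,\delta\le W_2(S_\#P^\star,\rho)\le W_2(S_\#P^\star,\sigma)+W_2(\sigma,\rho).
$$

Let $\rho'$ be $\rho$ with its top atom moved to $S_{(n)}$. Then $W_2(\rho,\rho')\le\zeta/\sqrt{n+1}$.

Write the calibration scores as $q(U_i)$, where $q$ is the quantile function of $\sigma$ and the $U_i$ are i.i.d. uniform. For $u\in(\frac{k-1}{n+1},\frac k{n+1}]$, the $u$-quantile of $\rho'$ is $q(U_{(k\wedge n)})$. The order statistic $U_{(k\wedge n)}$ has mean within $1/(n+1)$ of $u$ and variance at most $1/(4(n+2))$. Integrating over $u$,

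$$
\mathbb E\,W_2^2(\sigma,\rho')\le K^2\Big\{\frac1{4(n+2)}+\frac1{(n+1)^2}\Big\}\le\frac{K^2}n.
$$

Hence $\mathbb E\,W_2(\sigma,\rho)\le(K+\zeta)/\sqrt n$. Taking expectations in Theorem 3.5(1) proves the claim. ∎
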